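# Local minima of the prediction error criterion for stochastic linear switched systems with i.i.d. and Markov switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymptotic one-step prediction error criterion of a stationary linear switched system of dimension $n$ with $d$ modes, minimized over all mean-square stable switched predictors of order $m$. The input is white, the output has full rank, and the switching is observed and has positive transition probabilities. We show that the existence of false local minima depends on the memory of the switching. Under i.i.d. switching there are none for $m\ge n$, and at the minimal order the innovation form is the only possible local minimizer. Under Markov switching there are none for $m\ge dn$. For even $n$ and even $d\ge4$, this bound is optimal in the worst case up to a factor of four. For switching with memory three there is no such bound: we construct chains arbitrarily close to i.i.d., and systems of dimension four, with false local minima at infinitely many orders.

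## I. Introduction

This paper concerns prediction error identification of stochastic *linear switched systems* (LSSs)

$$
\begin{aligned}
x(t+1)&=A_{\theta(t)}x(t)+B_{\theta(t)}u(t)+K_{\theta(t)}v(t),\\
y(t)&=Cx(t)+Du(t)+Fv(t).
\end{aligned}\tag{1}
$$

The input $u$, the output $y$ and the mode $\theta(t)\in\Sigma=\{1,\dots,d\}$ are observed. The state $x(t)\in\mathbb R^n$ and the noise $v$ are not.

**Motivation and context:** For i.i.d. switching, Rouphael, Mejari, Petreczky and Belkoura [1] proved that minimal realizations in innovation form exist and are unique up to isomorphism. They estimate such a realization from covariances and then refine it by a gradient search on the prediction error. A similar scheme is used for linear parameter-varying systems [5]. The first stage is there because the criterion is not convex, so the search might stop at a false local minimum.

For scalar ARMA models of sufficient order, Åström and Söderström [7] showed that the asymptotic criterion has no such minima. We ask whether this is true for LSSs, and how the answer depends on the law of the switching. The second question is one of experiment design, since the switching is often chosen by the user.

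**Contribution:** Consider fully parametrized stable predictors of order $m$. For white input, full rank output and positive transition probabilities, we prove the following.

| Switching | False local minima of the asymptotic criterion |
|---|---|
| i.i.d. | None for $m\ge n$ (Theorem 1) |
| Markov | None for $m\ge dn$ (Theorem 1). Possible for $m=dn/4$, if $n$ and $d\ge4$ are even (Theorem 2) |
| Memory three | Possible for infinitely many $m$, with one fixed chain and system (Theorem 3) |

Theorem 1 needs no genericity assumption and includes non-minimal predictors. These are the main difficulty. Without switching, one redundant state with a free pole tests the error against every lag. With switching, a scalar state cannot distinguish the order of two modes, and we have to show that the redundant states available are always enough.

**Related work:** Realization theory of stochastic LSSs is developed in [1], [2], which do not study local minima. The results on local minima that we know concern time-invariant systems; see [6, Section 10.5]. Besides [7], they cover multivariable moving averages [8], full-order $H_2$ approximation [9], a restricted class of output error models [10], estimation of the Kalman gain alone [13], and factorized autoregressions [14]. For LQG control and filtering, minimal stationary points are optimal [11], while suboptimal stationary points exist [11], [12]. To our knowledge, Theorem 1 is the first result of this kind for switched systems. Theorems 2 and 3 have no time-invariant counterpart.

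Several ingredients are borrowed. The first-order conditions for a minimal predictor are a switched form of the optimal projection equations [15]. Moving redundant parameters at no cost, in order to obtain further optimality conditions, is familiar from factorization problems [16]. Theorem 2 is related to the local minima of weighted low-rank approximation [17]. Theorem 3 uses the classical example of three pairwise independent signs with a prescribed product.

## II. Technical preliminaries

**Words:** $\Sigma^*$ is the set of words over $\Sigma$ and $\Sigma^+$ the set of nonempty words. For $w=\sigma_1\cdots\sigma_j$ put $|w|=j$ and $A_w=A_{\sigma_j}\cdots A_{\sigma_1}$. The empty word gives the identity. Matrix norms are Frobenius norms, and $\chi$ denotes an indicator. Following [1], but without normalization, for a process $r$ we write

$$z^r_w(t)=r(t-|w|)\,\chi\big(\theta(t-|w|)\cdots\theta(t-1)=w\big).$$

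**Switching process:** Throughout, $\theta$ is a stationary chain of finite *memory* $k$. This means that the law of $\theta(t)$ given the earlier modes depends only on the last $k$ of them. *All transition probabilities are assumed to be positive.* Memory zero is i.i.d. switching and memory one is Markov switching. Let $p_w$ be the probability of the word $w$. By positivity, the conditional probability that the chain continues with $w$, given any past, lies between two fixed positive multiples of $p_w$.

**Stability:** A family $\{A_\sigma\}$ is *stable* if $\sum_{|w|=j}p_w\|A_w\|^2$ decays exponentially in $j$. Equivalently, the second moment operator of the associated jump system has spectral radius below one [4, Chapter 3]. Hence stability is an open condition, also for complex matrices, and the decay is locally uniform. A block triangular family is stable exactly when its diagonal blocks are, because a change of basis makes the other blocks arbitrarily small.

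**Deterministic realization theory:** The *Markov function* of a triple $(\{A_\sigma,L_\sigma\},C)$ is $h(\sigma w)=CA_wL_\sigma$. The triple is *reachable* if the columns of all $A_wL_\sigma$ span the state space. It is *observable* if the kernels of all $CA_w$ intersect trivially. We use three facts from [3], [18].

- A function $h$ on $\Sigma^+$ has a realization of dimension at most $m$ if and only if its Hankel matrix $[h(ww')]_{w'\in\Sigma^*,\,w\in\Sigma^+}$ has rank at most $m$.
- A realization is minimal if and only if it is reachable and observable.
- Minimal realizations of the same function are isomorphic.

## III. Stationary LSSs and their predictors

Put $\nu=(v,u)$ and $r=(y,u)$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\{\theta(s)\}_{s<t}$ and $\{\nu(s)\}_{s\le t}$. Let $\mathcal H_t$ be the closed span in $L^2$ of the components of $z^r_w(t)$, $w\in\Sigma^+$.

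**Assumption 1.**

1. The law of $\theta(t)$ given $\mathcal F_t$ is given by the transition probabilities of the chain.
2. The process $\nu$ is square integrable. For $w,w'\in\Sigma^*$, the matrix $E[z^\nu_w(t)z^\nu_{w'}(t)^T]$ does not depend on $t$, and it vanishes if $w\ne w'$.
3. The family $\{A_\sigma\}$ is stable, and $x(t)=\sum_{\sigma,w}A_w[K_\sigma,B_\sigma]z^\nu_{\sigma w}(t)$.
4. (Full rank.) If $a^Tr(t)\in\mathcal H_t$, then $a=0$.

For i.i.d. switching, the stationary LSSs with full rank output of [1] satisfy Assumption 1. Parts 2 and 3 imply that $\nu(t)$ is orthogonal to $\mathcal H_t$.

Let $\hat y_*(t)$ be the orthogonal projection of $y(t)$ onto the span of $\mathcal H_t$ and $u(t)$. This is the best linear prediction in the sense of [1]. Put $V_*=E\|y(t)-\hat y_*(t)\|^2$. The system (1) is in *innovation form* if $v=y-\hat y_*$ and $F=I$.

**Definition 1 (Predictors).** A *predictor of order $m$* is a tuple $\vartheta=(\{\hat A_\sigma,\hat L_\sigma\},\hat C,\hat D)$ with $\hat A_\sigma\in\mathbb R^{m\times m}$. It acts by

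$$
\hat x(t+1)=\hat A_{\theta(t)}\hat x(t)+\hat L_{\theta(t)}r(t),\qquad \hat y(t)=\hat C\hat x(t)+\hat Du(t).\tag{2}
$$

Let $\Theta_m$ be the open set of predictors for which $\{\hat A_\sigma\}$ is stable. For $\vartheta\in\Theta_m$ we take the stationary solution of (2), whose components belong to $\mathcal H_t$, and define

$$V(\vartheta)=E\|y(t)-\hat y(t)\|^2 .$$

A local minimizer $\vartheta$ of $V$ on $\Theta_m$, strict or not, is *false* if $V(\vartheta)>V_*$.

The cascade of (1) and (2) is block triangular, hence stable. The expansion of $\hat y(t)$ in the variables $z^\nu_w(t)$ therefore converges locally uniformly in the complexified parameters. Thus $\hat y(t)$ is a real-analytic $L^2$-valued function on $\Theta_m$, and $V$ is real-analytic.

An LSS in innovation form has the predictor

$$
\vartheta_*=\big(\{A_\sigma-K_\sigma C,\ [K_\sigma,\ B_\sigma-K_\sigma D]\},\,C,\,D\big).\tag{3}
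$$

This change of parameters is a polynomial bijection with polynomial inverse. So $V$ is the usual asymptotic prediction error criterion for fully parametrized innovation models.

## IV. Local minima of the prediction error criterion

### A. Main result for i.i.d. and Markov switching

For a chain of memory at most one, let $\kappa$ be the number of distinct rows of its transition matrix. Then $1\le\kappa\le d$, and $\kappa=1$ exactly when the switching is i.i.d.

**Theorem 1 (No false local minima).** *Let Assumption 1 hold and let $\theta$ have memory at most one. If $m\ge\kappa n$, then every local minimizer of $V$ on $\Theta_m$ satisfies $\hat y=\hat y_*$.*

The proof is in Appendix B. The redundant states of a local minimizer can be arranged into a delay line which responds to one chosen word. This gives orthogonality relations for short words. A dimension count then extends them to all words.

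**Corollary 1 (The innovation form is the only local minimizer).** *Let $\theta$ be i.i.d., and let (1) be a minimal realization in innovation form satisfying Assumption 1. Then every local minimizer of $V$ on $\Theta_n$ is isomorphic to $\vartheta_*$. A local minimizer exists if and only if $\{A_\sigma-K_\sigma C\}$ is stable.*

By [1, Theorem 1], such a realization exists whenever a full rank output has a stationary LSS realization under i.i.d. switching.

**Remark 1 (Likelihood).** Let $S(\vartheta)=E[(y-\hat y)(y-\hat y)^T]$, which is positive definite by the full rank assumption. Theorem 1 also holds for the Gaussian quasi-likelihood criterion $\log\det S$. Indeed, by concavity of $\log\det$, a local minimizer $\vartheta_0$ is a local minimizer of $\operatorname{tr}(S(\vartheta_0)^{-1}S(\vartheta))$. Now apply Theorem 1 to the output $S(\vartheta_0)^{-1/2}y$.

### B. Markov switching requires additional states

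**Theorem 2 (Lower bound).** *Let $n\ge2$ and $d\ge4$ be even, and let $m=dn/4$. There are a chain of memory one on $d$ modes and an LSS of dimension $n$, with $n/2$ inputs and $n/2$ outputs, such that Assumption 1 holds, $V_*$ is attained on $\Theta_m$, and $V$ has a false local minimizer on $\Theta_m$.*

The proof is in Appendix C. For $d=4$ the false minimizer has order $n$. It is nearly exact along frequent transitions and wrong along rare ones, and no small change can repair the latter without a greater loss on the former.

### C. Switching with longer memory

**Theorem 3 (No sufficient order).** *Let $0<\lambda<1/2$. There are a chain of memory three on $16$ modes and a single-input single-output LSS of dimension four, satisfying Assumption 1, with the following properties.*

1. *All transition probabilities lie in $[(1-\lambda)^2/16,\ (1+\lambda)^2/16]$.*
2. *The value $V_*$ is attained on $\Theta_m$ for every $m\ge4$.*
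3. *For infinitely many $m$, the criterion has a local minimizer $\vartheta\in\Theta_m$ with*

$$V(\vartheta)-V_*\ \ge\ (1-4\lambda^2)\big(E[y(t)^2]-V_*\big)>0 .$$

The proof is in Appendix D. For small $\lambda$ these local minimizers are hardly better than predicting zero. The output depends on a sign which is determined by three consecutive modes but cannot be read from any two. First and second derivatives of $V$ miss this sign. Meanwhile all states of the predictor are used to approximate a filter of infinite order, so none is redundant.

## V. Consequences for identification

**Remark 2 (Finite data).** Let $V_N$ be the empirical criterion, computed with zero initial state. Suppose that $V_N\to V$ uniformly on compact subsets of $\Theta_m$, and that $\vartheta_N$ minimizes $V_N$ among the stable predictors within a fixed distance of $\vartheta_N$. Then every limit point of $\vartheta_N$ in $\Theta_m$ is a local minimizer of $V$. Under Theorem 1 it is therefore optimal, however the search was initialized. In the setting of Theorem 2, by contrast, $V_N$ has a suboptimal local minimizer for all large $N$, since the proof rests on a strict inequality on a compact sphere.

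**Remark 3 (Scope).** Theorem 1 does not assert that gradient descent converges. A search may slow down near a saddle point or approach the boundary of $\Theta_m$, so a covariance-based initial estimate as in [1] remains useful.

## VI. Example

Let $y(t)=u(t-2)+e(t)$, where $u$ and $e$ are independent standard Gaussian white noises, independent of $\theta$. Let $\theta(t)=\pm1$ change sign with probability $\varepsilon$. Consider the predictor

$$\hat x_1(t+1)=\theta(t)u(t),\qquad \hat x_2(t+1)=\theta(t)\hat x_1(t),\qquad \hat y(t)=\hat x_2(t).$$

Each of its two local models has the correct transfer function, but their bases differ by a reflection. It errs only after a switch, and its criterion value is $V_*+4\varepsilon$.

For small $\varepsilon$ there is a false local minimizer on $\Theta_2$ near this predictor. This follows from the proof of Theorem 2 with $k=2$, $q=1$, $G=1$ and the sign component of the mode deleted. By Theorem 1 there is none on $\Theta_2$ when $\varepsilon=1/2$, and none on $\Theta_4$ for any $\varepsilon\in(0,1)$.

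## VII. Conclusion

Under Assumption 1, i.i.d. switching excludes false local minima at the true order. Markov switching requires, in the worst case, a number of states proportional to $dn$. With memory three, false local minima can occur at arbitrarily large orders. We have not settled memory two, nor the exact constant for memory one.

## Appendix

### A. A consequence of the full rank assumption

**Lemma 1.** *Let $\xi(t)$ have components in $\mathcal H_t$ and constant second moments, and let $\xi(t+1)=\hat A_{\theta(t)}\xi(t)+\hat L_{\theta(t)}r(t)$. If $a^T\xi(t)=0$ almost surely, then $a^T\hat A_w\hat L_\sigma=0$ for all $w\in\Sigma^*$ and $\sigma\in\Sigma$. In particular, for a stable reachable predictor, the second moment matrix of $(\hat x,r)$ is nonsingular.*

*Proof.* The variable $a^T\hat A_\sigma\xi(t)+a^T\hat L_\sigma r(t)$ is $\mathcal F_t$-measurable and vanishes on $\{\theta(t)=\sigma\}$. This event has positive probability given $\mathcal F_t$, so the variable vanishes almost surely. Full rank gives $a^T\hat L_\sigma=0$, and then $a^T\hat A_\sigma\xi(t)=0$. Iterating proves the first claim. For the second, a relation $a^T\hat x+b^Tr=0$ gives $b=0$ by full rank, and then $a=0$ by reachability. ∎

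### B. Proof of Theorem 1 and Corollary 1

Let $\vartheta\in\Theta_m$ be a local minimizer. Let $\mathcal R$ be its reachable subspace and $\mathcal N$ its unobservable subspace. A change of basis preserves $V$. In a basis adapted to $\mathcal R\cap\mathcal N\subseteq\mathcal R\subseteq\mathbb R^m$,

$$
\hat A_\sigma=\begin{bmatrix}*&*&*\\0&\tilde A_\sigma&*\\0&0&*\end{bmatrix},\qquad
\hat L_\sigma=\begin{bmatrix}*\\ \tilde L_\sigma\\0\end{bmatrix},\qquad
\hat C=\begin{bmatrix}0&\tilde C&*\end{bmatrix}.\tag{4}
$$

The middle triple is stable, reachable and observable. Let $\ell$ be its dimension and $\tilde x$ its state. We call the other $\rho=m-\ell$ coordinates *redundant*. Any block may be empty. Let $\mathcal Z$ be the set of all stable predictors of the form (4) with the same $\tilde A_\sigma,\tilde L_\sigma,\tilde C,\hat D$.

**Lemma 2.** *The gradient of $V$ with respect to all parameters vanishes at every point of $\mathcal Z$.*

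*Proof.* Every predictor in $\mathcal Z$ has the output $\tilde C\tilde x+\hat Du$. The points of $\mathcal Z$ near $\vartheta$ are therefore local minimizers too, and $\nabla V=0$ there. The set $\mathcal Z$ is open in an affine space. It is connected, because multiplying all starred entries by a number in $[0,1]$ preserves stability. As $\nabla V$ is real-analytic, it vanishes on all of $\mathcal Z$. ∎

We next introduce the moments that occur in $\nabla V$. Call two modes equivalent if their rows in the transition matrix agree. There are $\kappa$ classes. Let $[w]$ be the class of the last letter of $w$. Let $P_{cw}>0$ be the probability that the chain continues with $w$ after a mode of class $c$.

Put $s=(x,\tilde x)$ and $\phi=(\tilde x,r)$. Write $r=Hx+J\nu$. For suitable matrices $\mathcal B_\sigma$ and $\mathcal D$,

$$
s(t+1)=\mathcal A_{\theta(t)}s(t)+\mathcal B_{\theta(t)}\nu(t),\qquad y-\hat y=\mathcal Cs+\mathcal D\nu,
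$$

where

$$
\mathcal A_\sigma=\begin{bmatrix}A_\sigma&0\\ \tilde L_\sigma H&\tilde A_\sigma\end{bmatrix},\qquad \mathcal C=[\,C,\ -\tilde C\,].
$$

For $w\in\Sigma^+$ and a class $c$, define

$$
N_w=E[s(t)z^\phi_w(t)^T],\qquad Z_c=E\big[s(t)\tilde x(t)^T\chi(\theta(t-1)\in c)\big].
$$

The components of $z^\phi_w(t)$ lie in $\mathcal H_t$, so they are orthogonal to $\nu(t)$. Moreover,

$$\tilde x(t)\chi(\theta(t-1)\in c)=\sum_{\sigma\in c}[\tilde A_\sigma,\tilde L_\sigma]z^\phi_\sigma(t).$$

Using these facts and conditioning on $\mathcal F_t$, we obtain

$$
N_{w\sigma}=P_{[w]\sigma}\,\mathcal A_\sigma N_w,\qquad Z_c=\sum_{\sigma\in c}N_\sigma[\tilde A_\sigma,\tilde L_\sigma]^T,\tag{5}
$$

$$
N_\sigma\begin{bmatrix}I_\ell\\0\end{bmatrix}=\mathcal A_\sigma\sum_cP_{c\sigma}Z_c.\tag{6}
$$

Finally, set

$$\Lambda_c=\sum_{w\in\Sigma^*}P_{cw}\,\tilde A_w^T\tilde C^T\mathcal C\mathcal A_w\ \in\mathbb R^{\ell\times(n+\ell)} .$$

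The series converges by stability and the Cauchy–Schwarz inequality. Its last $\ell$ columns form the matrix $-\sum_wP_{cw}\tilde A_w^T\tilde C^T\tilde C\tilde A_w$, which is negative definite by observability. Hence

$$\dim\ker\Lambda_c=n.\tag{7}$$

**Lemma 3.** *We have $E[(y-\hat y)u^T]=0$ and*

$$
\mathcal C\sum_cZ_c=0,\tag{8}
$$

$$
\mathcal CN_w=0\quad\text{for }1\le|w|\le\rho,\tag{9}
$$

$$
\Lambda_{[w]}N_w=0\quad\text{for }1\le|w|\le\rho+1.\tag{10}
$$

*Proof.* The first relation and (8) say that the derivatives of $V$ with respect to $\hat D$ and $\tilde C$ vanish.

Number the redundant coordinates $\xi_1,\dots,\xi_\rho$, with those of the first block of (4) before those of the third. Fix $w=\sigma_1\cdots\sigma_j$, a component $\xi_0:=\phi_i$ of $\phi$, and a vector $\beta$. Set all starred entries to zero, and then insert the links

$$\xi_l(t+1)=\chi(\theta(t)=\sigma_l)\,\xi_{l-1}(t)$$

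in one of two ways.

- For (9), use these links for $1\le l\le j$. Add a final link which contributes $\beta\xi_j(t)$ to $\hat y(t)$.
- For (10), use them for $1\le l\le j-1$. Add a final link which contributes $\beta\chi(\theta(t)=\sigma_j)\xi_{j-1}(t)$ to $\tilde x(t+1)$.

In both cases at most $\rho$ redundant coordinates are used. The pattern (4) permits links from $\phi$ to the first block, within the first block, within the third block, and from the third block to $\tilde x$ or $\hat y$. So exactly one link of the chain violates (4). It is the link that starts at $\phi$ or in the first block and ends in the third block, at $\tilde x$, or at $\hat y$.

Multiply this link by $\tau$. For $\tau=0$ the redundant diagonal blocks are jointly nilpotent, so the predictor belongs to $\mathcal Z$. By Lemma 2, $dV/d\tau=0$ at $\tau=0$.

In the first case $d\hat y/d\tau=\beta z^{\phi_i}_w(t)$, so $\beta^T\mathcal CN_we_i=0$. In the second case

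$$\frac{d\hat y}{d\tau}=\sum_{w'\in\Sigma^*}\tilde C\tilde A_{w'}\beta\,z^{\phi_i}_{ww'}(t).$$

By (5) this gives

$$0=\sum_{w'}\beta^T\tilde A_{w'}^T\tilde C^T\mathcal CN_{ww'}e_i=\beta^T\Lambda_{[w]}N_we_i .$$

Since $\beta$ and $i$ are arbitrary, (9) and (10) follow. ∎

**Lemma 4.** *If $m\ge\kappa n$, then $\mathcal CN_w=0$ for all $w\in\Sigma^+$.*

*Proof.* Put $\mathcal W_c^0=\operatorname{Im}Z_c$. For $j\ge1$, let $\mathcal W^j_c$ be the span of the columns of all $N_w$ with $|w|\le j$ and $[w]=c$. By (5) these spaces increase with $j\ge0$, and for $j\geq1$

$$
\mathcal W_c^{j+1}=\mathcal W^1_c+\sum_{\sigma\in c}\sum_{c'}\mathcal A_\sigma\mathcal W^j_{c'}.\tag{11}
$$

Let $d_j=\sum_c\dim\mathcal W_c^j$. By (7) and (10),

$$d_{\rho+1}\le\kappa n\le\ell+\rho.\tag{12}$$

The lower block of $Z_c$ is $R_c=E[\tilde x(t)\tilde x(t)^T\chi(\theta(t-1)\in c)]$. The sum of the $R_c$ is nonsingular by Lemma 1. Hence

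$$d_1\ge d_0\ge\sum_c\operatorname{rank}R_c\ge\ell.\tag{13}$$

Suppose first that $d_j=d_{j+1}$ for some $1\le j\le\rho$. By (11) the spaces are constant from $j$ on. The columns of every $N_w$ then lie in $\mathcal W^j_{[w]}$, which is contained in $\ker\mathcal C$ by (9).

Otherwise $d_{\rho+1}\ge d_1+\rho$. By (12), all the inequalities in (13) are then equalities. Thus $\mathcal W_c^1=\mathcal W_c^0$ for every $c$, and $\mathbb R^\ell=\bigoplus_c\operatorname{Im}R_c$. Let $\Pi_c$ be the projections of this direct sum.

On $\{\theta(t-1)\in c\}$ we have $\tilde x(t)\in\operatorname{Im}R_c$ almost surely. So $Z_{c'}\Pi_c^T$ equals $Z_c$ if $c'=c$, and equals zero otherwise. Multiplying (8) and (6) on the right by $\Pi_c^T$ gives

$$\mathcal CZ_c=0,\qquad \mathcal A_\sigma\mathcal W_c^0\subseteq\mathcal W^1_{[\sigma]}=\mathcal W^0_{[\sigma]}.$$

By (11), $\mathcal W_c^j=\mathcal W_c^0\subseteq\ker\mathcal C$ for all $j$. ∎

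*Proof of Theorem 1.* By Lemma 4, $y(t)-\hat y(t)$ is orthogonal to $z^r_w(t)$ for every $w\in\Sigma^+$. By Lemma 3 it is orthogonal to $u(t)$. The components of $\hat y(t)$ lie in the closed span of these variables, so $\hat y=\hat y_*$. ∎

*Proof of Corollary 1.* In innovation form the components of $x(t)$ lie in $\mathcal H_t$. Also $\hat y_*=Cx+Du$, and $x$ satisfies the recursion (2) of $\vartheta_*$.

Let $\vartheta\in\Theta_n$ be a local minimizer. Theorem 1 and full rank give $\hat D=D$ and $Cx-\hat C\hat x=0$. Lemma 1, applied to $\xi=(x,\hat x)$, shows that $\vartheta$ and $\vartheta_*$ have the same Markov function.

The reachable and unobservable subspaces of $\vartheta_*$ are those of $(\{A_\sigma,[K_\sigma,B_\sigma]\},C)$. The latter triple is reachable and observable, since otherwise (1) could be reduced. So $\vartheta_*$ is minimal, and $\vartheta$ is isomorphic to it. In particular $\vartheta_*$ is stable. Conversely, if $\vartheta_*$ is stable, then it belongs to $\Theta_n$ and attains $V_*$. ∎

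### C. Proof of Theorem 2

**The chain and the system.** Write $d=2k$ and $n=2q$, so that $m=kq$. The modes are the pairs $\sigma=(i,s)\in\mathbb Z_k\times\{\pm1\}$. Call a transition $(i,s)\to(i',s')$ a *jump* if $i'=i+1$. A jump has probability $\varepsilon$ if $s'=s$ and probability $\varepsilon^2$ if $s'\ne s$. The remaining probability is divided equally among the other $2k-2$ transitions. We take $0<\varepsilon\le1/4$. The stationary law is uniform.

Let $G=\operatorname{diag}(2,4,\dots,2^q)$. Let $u$ and $e$ be independent standard Gaussian white noises in $\mathbb R^q$, independent of $\theta$. In mode $(i,s)$ the system is

$$x_1(t+1)=G^su(t),\qquad x_2(t+1)=G^{-s}x_1(t),\qquad y(t)=x_2(t)+e(t).$$

Assumption 1 holds, with $\hat y_*=x_2$ and $V_*=q$. Since $m\ge n$, this value is attained on $\Theta_m$. The Markov function from $u$ to $y$ is $f((i,s)(i',s'))=G^{s-s'}$ on words of length two, and zero on other words.

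For a predictor with Markov function $[\hat f^y,\hat f^u]$ and $w=\sigma_1\cdots\sigma_j$, put

$$
\Delta(w)=\big[\,\hat f^y(w),\ \ \hat f^u(w)-f(w)+\hat f^y(\sigma_3\cdots\sigma_j)f(\sigma_1\sigma_2)\,\big].
$$

The last term is present only for $j\ge3$. The two blocks are the coefficients of $e(t-j)$ and $u(t-j)$ in $\hat y(t)-x_2(t)$. Hence

$$V=q+\|\hat D\|^2+\sum_{w\in\Sigma^+}p_w\|\Delta(w)\|^2 .$$

Define three functions of the predictor, none of which depends on $\varepsilon$.

- $\Phi_0$ is $\|\hat D\|^2$ plus the sum of $\|\Delta(w)\|^2$ over the words of length at most four with no jump.
- $\Phi_1=\frac1{2k}\sum_{i,s}\|\Delta((i,s)(i+1,s))\|^2$.
- $\Phi_2$ is the sum of $\|\Delta(w)\|^2$ over the words of length three whose only jump is the last transition and preserves the sign.

There is $c_0>0$, independent of $\varepsilon$, such that

$$V-q\ \ge\ c_0\Phi_0+\varepsilon(\Phi_1+c_0\Phi_2).\tag{14}$$

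**The reference predictor.** The matrix $[1-k\chi(i'=i+1)]_{i',i}$ has rank $k-1$, and its left and right kernels are spanned by $(1,\dots,1)$. So there are vectors $g_i,h_i\in\mathbb R^k$, orthogonal to the last unit vector $e_k$, with

$$h_{i'}^Tg_i=1-k\chi(i'=i+1).$$

The only linear relations within the two families are $\sum_ig_i=0$ and $\sum_ih_i=0$. Define $\vartheta^0$ by $\hat D=0$ and

$$
\hat A_{(i,s)}=e_kh_i^T\otimes G^{-s},\qquad \hat L_{(i,s)}=[\,0,\ g_i\otimes G^s\,],\qquad \hat C=e_k^T\otimes I_q .
$$

Any product of two of these state matrices is zero. Thus a neighbourhood of $\vartheta^0$ is stable for all $\varepsilon$. At $\vartheta^0$, the function $\Delta$ is nonzero only on the two-letter words that are jumps. Therefore

$$V(\vartheta^0)-q=\varepsilon k^2q+O(\varepsilon^2).\tag{15}$$

For any predictor write $\hat L_\sigma=[\hat L^y_\sigma,\hat L^u_\sigma]$. For $\sigma=(i,s)$ put

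$$\Gamma_\sigma=\hat L^u_\sigma G^{-s},\qquad \Xi_\sigma=G^s\hat C\hat A_\sigma .$$

The following properties hold at $\vartheta^0$, and hence near it.

- **(a)** For either sign $s$, the rows of $\hat C$ and of any $k-1$ of the matrices $\Xi_{(i,s)}$ form a basis of $\mathbb R^m$.
- **(b)** The columns of any $k-1$ of the matrices $\Gamma_{(i,+)}$ are linearly independent.

Let $\mathcal T$ be the affine space of predictors for which $\hat C$ and $\Xi_{(1,+)},\dots,\Xi_{(k-1,+)}$ have the same values as at $\vartheta^0$. Every predictor near a point of $\mathcal T$ is brought into $\mathcal T$ by a unique change of basis, which depends continuously on the predictor. So a local minimizer of $V$ on $\mathcal T$ is a local minimizer on $\Theta_m$. Also, no other point of $\mathcal T$ is isomorphic to $\vartheta^0$.

**Lemma 5.** *Let $\vartheta\in\mathcal T$ be sufficiently close to $\vartheta^0$, with $\vartheta\ne\vartheta^0$ and $\Phi_0=0$. Then $\Phi_1+c_0\Phi_2>k^2q$.*

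*Proof.* Since $\Phi_0=0$, we have $\hat f^y=0$ and $\hat f^u=f$ on words of length at most four with no jump. By (a), $\hat L^y_\sigma=0$. Moreover $\hat C\Gamma_\sigma=0$, and $\Xi_{\sigma'}\Gamma_\sigma=I$ whenever $\sigma\sigma'$ is not a jump.

By (a), $\Gamma_i:=\Gamma_{(i,s)}$ does not depend on $s$. By (b), the columns of the $\Gamma_i$ with $i\ne i'-1$ form a basis of $\ker\hat C$. So $\Xi_{(i',+)}$ and $\Xi_{(i',-)}$ agree on $\ker\hat C$. Hence

$$T_i=I-\Xi_{(i+1,s)}\Gamma_i$$

does not depend on $s$. It is close to $kI$.

The map $(z_i)\mapsto\sum_i\Gamma_iz_i$ sends $\mathbb R^{kq}$ into $\ker\hat C$, so its kernel has dimension at least $q$. Take $(z_i)$ in this kernel and put $z=\sum_iz_i$. Applying $\Xi_{(j+1,+)}$ gives $z_j=T_j^{-1}z$. Thus $z$ determines $(z_i)$, and by dimension every $z\in\mathbb R^q$ occurs. It follows that $\sum_iT_i^{-1}=I$. We can therefore write $T_i=k(I+X_i)^{-1}$, with $X_i$ small and $\sum_iX_i=0$.

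Put $\omega_{ab}=(4^{a-b}+4^{b-a})/2$. Then $\omega_{aa}=1$, and $\omega_{ab}\ge17/8$ for $a\ne b$. Expanding $(I+X_i)^{-1}$ gives

$$
\begin{aligned}
\Phi_1&=\frac1{2k}\sum_{i,s}\|G^{-s}T_iG^s\|^2=\frac1k\sum_{i,a,b}\omega_{ab}(T_i)_{ab}^2\\
&=k^2q+k\sum_i\Big(2\operatorname{tr}X_i^2+\sum_{a,b}\omega_{ab}(X_i)_{ab}^2\Big)+O(\|X\|^3).
\end{aligned}
$$

Since $\operatorname{tr}X_i^2\ge-\sum_{a\ne b}(X_i)^2_{ab}$, each bracket is at least $\|X_i\|^2/8$. Hence $\Phi_1\ge k^2q$, with equality only for $X=0$.

It remains to show that $X=0$ and $\Phi_2=0$ imply $\vartheta=\vartheta^0$. The description of the kernel now gives $\sum_i\Gamma_i=0$. For a transition $\sigma\sigma'=(i,s)(i',s')$ which is not a jump, put

$$\Psi=\hat A_{\sigma'}\Gamma_iG^{s'}.$$

Then $\hat C\Psi=I$. Since $\Phi_0=\Phi_2=0$, we have $\Xi_{\sigma''}\Psi=0$ for all $\sigma''\ne(i'+1,-s')$. The difference of two such matrices $\Psi$ is thus annihilated by one of the bases in (a). So $\Psi$ does not depend on the transition.

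Given $\sigma''$, choose a word $\sigma\sigma'\sigma''$ with no jump. This word and its extensions of length four with no jump, together with (a), show that $\hat A_{\sigma''}\Psi=0$.

The assignments $g_i\otimes z\mapsto\Gamma_iz$ and $e_k\otimes z\mapsto\Psi z$ therefore define an isomorphism from $\vartheta^0$ to $\vartheta$. Both predictors belong to $\mathcal T$, so they are equal. ∎

*End of the proof.* Fix a closed ball in $\mathcal T$ centred at $\vartheta^0$, independent of $\varepsilon$. Take it so small that its points are stable, Lemma 5 applies, and $\Phi_1>0$ on it.

By compactness there is $\eta>0$ such that every point of the boundary sphere satisfies $\Phi_0\ge\eta$ or $\Phi_1+c_0\Phi_2\ge k^2q+\eta$. By (14), on the sphere

$$V-q\ \ge\ \min\{c_0\eta,\ \varepsilon(k^2q+\eta)\}.$$

For small $\varepsilon$ this exceeds (15). The minimum of $V$ over the ball is then attained at an interior point, which is a local minimizer on $\Theta_m$. It is false because $\Phi_1>0$ there. ∎

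### D. Proof of Theorem 3

**The chain and the system.** Take four independent stationary processes with values $\pm1$:

- a symmetric Markov chain $\pi$ with $E[\pi(t)\pi(t-1)]=\lambda$;
- an i.i.d. process $\eta$ with mean $\lambda$;
- two i.i.d. processes $a$ and $b$ with mean zero.

Put

$$\alpha(t)=\pi(t)\eta(t),\qquad c(t)=\pi(t)a(t-2)b(t-1),\qquad\theta=(\alpha,a,b,c).$$

Then $\pi(t)=a(t-2)b(t-1)c(t)$. The probability of $\theta(t)$ given the earlier modes is

$$\tfrac1{16}\big(1+\lambda\pi(t)\pi(t-1)\big)\big(1+\lambda\alpha(t)\pi(t)\big).$$

So $\theta$ has memory three, and part 1 holds.

Let $u$ and $e$ be independent scalar standard Gaussian white noises, independent of $\theta$. For a number $\delta\neq0$ chosen below, consider

$$
\begin{aligned}
x_1(t+1)&=\tfrac12x_1(t)+u(t),& x_2(t+1)&=a(t)x_1(t),\\
x_3(t+1)&=b(t)x_2(t),& x_4(t+1)&=c(t)x_3(t),
\end{aligned}
$$

with $y=\delta x_4+e$. Assumption 1 holds, with $\hat y_*=\delta x_4$ and $V_*=1$. The state equations themselves form a stable optimal predictor, which proves part 2. Note that

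$$x_4(t)=\pi(t-1)\,x_1(t-3)=\pi(t-1)\sum_{j\ge4}2^{4-j}u(t-j).\tag{16}$$

Call a predictor *blind* if its matrices depend on the mode only through $\alpha$. Its Markov function $h=[h^y,h^u]$ is then a function of nonempty words over $\{\pm1\}$. In the rest of the proof, $p_w$ denotes the probability of such a word under $\alpha$. By Section II, the ratio $p_{ww'}/(p_wp_{w'})$ is bounded above and away from zero.

**Step 1: The best blind prediction has infinite order.** Let $\mathcal L$ be the Hilbert space of all functions $h$ with $\|h\|^2=\sum_wp_w\|h(w)\|^2<\infty$. For $h\in\mathcal L$ put

$$
\hat y_h(t)=\sum_{j\ge1}h\big(\alpha(t-j)\cdots\alpha(t-1)\big)\,r(t-j),\qquad \mathcal J(h)=E|y(t)-\hat y_h(t)|^2 .
$$

Given $\theta$, the sequence $(y,u)$ equals $(e+\delta Tu,\,u)$, where by (16) the operator $T$ has norm at most $2$ on $\ell^2(\mathbb Z)$. Hence

$$(1+2|\delta|)^{-2}\|h\|^2\le E|\hat y_h(t)|^2\le(1+2|\delta|)^2\|h\|^2 .$$

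Consequently

$$\mathcal J(h)=E[y^2]-2\langle g_\delta,h\rangle+\langle Q_\delta h,h\rangle,$$

where $Q_\delta$ is bounded and coercive. Both $g_\delta$ and $Q_\delta$ are polynomial in $\delta$, with $g_0=0$ and $Q_0=I$. The unique minimizer $h_\delta=Q_\delta^{-1}g_\delta$ is thus real-analytic in $\delta\in\mathbb R$. By (16), for $j\ge4$ and $\delta\to0$,

$$h^u_\delta(1^j)=\delta\,2^{4-j}f_j+O(\delta^2),\qquad f_j=E[\pi(j)\mid\alpha(1)=\dots=\alpha(j)=1].$$

Bayes' rule gives $f_0=0$ and $f_{j+1}=\lambda(1+f_j)/(1+\lambda^2f_j)$. The fixed points of this Möbius map solve $\lambda^2f^2+(1-\lambda)f-\lambda=0$. They satisfy $f_-<0<f_+$ and $f_++f_-<0$. The matrix of the map has positive entries and determinant $\lambda-\lambda^3>0$. So the ratio $\beta$ of its smaller to its larger eigenvalue lies in $(0,1)$.

Put $\gamma=f_+/f_-\in(-1,0)$. Then $(f_j-f_+)/(f_j-f_-)=\gamma\beta^j$, that is,

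$$f_j=f_++(f_+-f_-)\sum_{i\ge1}\gamma^i\beta^{ij}.$$

Suppose that $f_j$ satisfied a linear recurrence for large $j$, with characteristic polynomial $\psi$. Substitution gives a power series that vanishes at $\beta^j$ for all large $j$. Then $\psi(\beta^i)=0$ for every $i\ge1$, so $\psi=0$. Hence the Hankel matrix $[2^{-i-j}f_{i+j}]_{i,j\ge2}$ has infinite rank.

For each $m$, some minor of size $m+1$ of $[h^u_\delta(1^{i+j})]_{i,j\ge2}$ is therefore a nonzero analytic function of $\delta$. Fix $\delta\ne0$ outside the countable union of the zero sets of these minors. Then $h_\delta$ has no finite-dimensional realization.

**Step 2: Optimal blind predictors of each order.** Let $\mathcal L_m$ be the set of $h\in\mathcal L$ of Hankel rank at most $m$. Weak convergence in $\mathcal L$ implies pointwise convergence, so $\mathcal L_m$ is weakly sequentially closed. The functional $\mathcal J$ is continuous, convex and coercive. It therefore attains its minimum $\mathcal J_m$ on $\mathcal L_m$.

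A minimal realization of any $h\in\mathcal L_m$ is stable. Indeed, by reachability and observability, the entries of $\hat A_w$ are fixed linear combinations of entries of $h(w'ww'')$, with $w'$ and $w''$ in a finite set. So the sequence $s_j=\sum_{|w|=j}p_w\|\hat A_w\|^2$ is summable. It also satisfies $s_{i+j}\le\mathrm{const}\cdot s_is_j$, and hence it decays exponentially.

Finitely supported functions have finite Hankel rank and are dense in $\mathcal L$. Thus $\mathcal J_m\to\mathcal J(h_\delta)$. By Step 1, $\mathcal J_m>\mathcal J(h_\delta)$ for every $m$. Therefore $\mathcal J_m<\mathcal J_{m-1}$ for infinitely many $m$.

Fix such an $m$. A minimizer in $\mathcal L_m$ has rank exactly $m$. Let $\vartheta^0\in\Theta_m$ be its minimal realization, with $\hat D=0$. It is reachable and observable. Every stable blind predictor has $V=\mathcal J(h)+\hat D^2$, so $\vartheta^0$ minimizes $V$ among the blind predictors in $\Theta_m$.

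**Step 3: $\vartheta^0$ is a local minimizer among all predictors.** Let $\mathcal G$ be the $\sigma$-algebra generated by the entire processes $\pi,\alpha,u,e$. By (16), $y$ is $\mathcal G$-measurable.

Given $\mathcal G$, the triples $(a(t-2),b(t-1),c(t))$ are independent, and each is uniform among the triples with product $\pi(t)$. The three signs of a triple belong to three different times. So for $t\ne t'$, the vectors $(a,b,c)(t)$ and $(a,b,c)(t')$ are independent and uniform given $\mathcal G$.

Every predictor $\vartheta$ near $\vartheta^0$ splits uniquely into a blind predictor $\bar\vartheta$, with the same $\hat C$ and $\hat D$, and a remainder $\Delta$:

$$[\hat A_\sigma,\hat L_\sigma]=[\bar A_\alpha,\bar L_\alpha]+\Delta_\sigma,\qquad\sum_{a,b,c}\Delta_{(\alpha,a,b,c)}=0 .$$

Given $\mathcal G$, the matrices $\Delta_{\theta(t)}$ have mean zero and are pairwise independent.

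Expand in powers of $\Delta$:

$$\hat y=\hat y_0+\hat y_1+\hat y_2+O(\|\Delta\|^3)$$

in $L^2$, uniformly for $\bar\vartheta$ near $\vartheta^0$. Here $\hat y_0$ is the output of $\bar\vartheta$ and is $\mathcal G$-measurable. Each term of $\hat y_1$ contains one factor $\Delta_{\theta(s)}$. Each term of $\hat y_2$ contains two such factors, at different times. All other factors are $\mathcal G$-measurable. Hence $E[\hat y_1\mid\mathcal G]=E[\hat y_2\mid\mathcal G]=0$, and

$$V(\vartheta)=V(\bar\vartheta)+E[\hat y_1^2]+O(\|\Delta\|^3).\tag{17}$$

Let $\bar x$ be the state of $\bar\vartheta$ and let $\phi=(\bar x,r)$. Pairwise independence also gives

$$E[\hat y_1^2]=\sum_{j\ge1}E\big|\hat C\bar A_{\alpha(t-1)}\cdots\bar A_{\alpha(t-j+1)}\Delta_{\theta(t-j)}\phi(t-j)\big|^2 .$$

Suppose this vanishes for $\bar\vartheta=\vartheta^0$. Every continuation of the chain has positive probability given $\mathcal F_{t-j}$, so $\hat C\bar A_w\Delta_\sigma\phi=0$ for all $w$ and $\sigma$. Observability and Lemma 1 give $\Delta=0$.

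Thus $E[\hat y_1^2]$ is a positive definite quadratic form in $\Delta$ at $\vartheta^0$, and by continuity uniformly so nearby. By (17) and Step 2,

$$V(\vartheta)\ge V(\bar\vartheta)\ge V(\vartheta^0)$$

for all $\vartheta$ near $\vartheta^0$.

**Step 4: The excess error.** Let $\mathcal G_t$ be generated by $u$, $\{e(s)\}_{s<t}$, $\{\alpha(s)\}_{s<t}$ and $\{\pi(s)\}_{s<t-1}$. Both $x_1(t-3)$ and the output $\hat y(t)$ of any stable blind predictor are $\mathcal G_t$-measurable. Moreover,

$$\big|E[\pi(t-1)\mid\mathcal G_t]\big|=\left|\frac{\lambda\pi(t-2)+\lambda\alpha(t-1)}{1+\lambda^2\pi(t-2)\alpha(t-1)}\right|\le2\lambda .$$

Together with (16), this gives

$$V(\vartheta^0)\ \ge\ E\big[\operatorname{Var}(y(t)\mid\mathcal G_t)\big]\ \ge\ 1+(1-4\lambda^2)\,\delta^2E[x_1^2].$$

Since $V_*=1$ and $E[y^2]-V_*=\delta^2E[x_1^2]>0$, part 3 follows. ∎
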